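# Computing Equilibria Without a Planner via Simulated Speculation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies function approximation for stochastic dynamic economies whose equilibria need not solve any dynamic program. We assume that one-period marginal payoffs form a monotone operator, and that the equilibrium expectation function is Lipschitz on a neighborhood of the feasible set. The main contribution is a simulation algorithm whose error is controlled, from any starting point, by the best approximation to a single function: the demand of a fully informed speculator. With a linear basis for this demand, the work is polynomial in the size of the basis, the state dimension, the effective horizon, the inverse tolerance and the bounds on the data. If instead the expectation function is close to one of $J$ arbitrary candidates, the number of model evaluations is proportional to $\ln J$, although the remaining arithmetic need not be polynomial.

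## 1. Introduction

A common way to compute a competitive equilibrium is to find a planner who would choose it. Samuelson (1971), for instance, obtains the price of a storable commodity by maximizing discounted consumer surplus. The planner brings a Bellman operator, and with it a theory of approximation. Building on Gordon (1995), Stachurski (2006) composes this contraction with a nonexpansive approximation operator. He bounds the value lost by the computed policy in terms of the error made in approximating one function, the true value function. He also argues that value-loss is the economically relevant error, since it reflects unexploited gains from trade.

Often there is no planner. With several commodities, Samuelson's surplus function exists only when cross-price effects are symmetric. Externalities and strategic behavior cause the same difficulty. The Bellman operator and the value-loss are then unavailable, and it is usual to approximate expectations directly (Wright and Williams, 1982; Den Haan and Marcet, 1990):

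```
choose an expectation function g
repeat
    simulate the economy, with agents forecasting prices by g
    regress realized prices on functions of the state
    replace g by the fitted function
until g stops changing
```

This loop needs no grid, but it has no general guarantee of convergence, even when the regression can represent the equilibrium exactly.

We recover both halves of the argument for fitted value iteration, contraction and nonexpansiveness, without a planner. Let $q^*(y,z)$ be the equilibrium expectation of next period's prices when the stock $y$ is carried over and the shock is $z$. We measure the error of a forecast $q$ by

$$\Delta(y,q,z)=\max_h\ \langle q^*(y+h,z)-q,\ h\rangle .$$

This is the profit of an informed speculator who buys $h$ at the forecast price and allows for her own effect on the resale price. In a monotone economy, this profit contracts by the discount factor when we step back one period. We then obtain forecasts by clearing an artificial market of speculators, whose demand is revised in the direction of realized profits. On average this step does not increase $\Delta$, apart from an approximation error and terms that can be made arbitrarily small.

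The results assume monotonicity, and that $q^*$ is Lipschitz on a neighborhood of the feasible set. The algorithm uses evaluations of the one-period model, draws of the shock, and Euclidean projections.

1. Given any linear basis for speculative demand, the algorithm does polynomial work. Its mean squared forecast error is at most a constant times the effective horizon times the best approximation error at a given coefficient bound, plus a chosen tolerance. No mixing condition is needed, and the basis need not be preserved by any operator.
2. Given any $J$ candidates for $q^*$ itself, such as a net of neural networks, a bound of the same form holds after a number of model evaluations proportional to $\ln J$.
3. If $q^*$ or its approximant is strongly decreasing, the root mean squared error is linear in the distance between them. For approximants that are affine in the stock and accurate on a large enough neighborhood, this is achieved with polynomial work.

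The computed rule randomizes over the carryover. When the one-period problem is strongly monotone in the carryover, the lottery is concentrated near the equilibrium decision. Outside the affine case, we do not prove polynomial running time when the basis is given for $q^*$ rather than for speculative demand.

Earlier work can be summarized as follows. The convergence theorems of Coleman (1991) and Deaton and Laroque (1992) concern exact iteration with a scalar endogenous state. Progressive hedging solves monotone stochastic equilibrium problems on a scenario tree (Rockafellar and Sun, 2019), whose size is exponential in the horizon. Santos (2000) for planning problems, and Cohen, Laurière and Zell (2024) for mean field games, show that small residuals imply small errors. Those results do not give an efficient way to make the residuals small.

For convex planning problems, Ju and Lan (2023) and Barros et al. (2026) bound the complexity of cutting plane methods. Yang and Boyd (2023) fit value gradients to simulated shadow prices, without a general convergence guarantee. All three require an objective function. For general Markov decision processes, even exact linear representability of the value function does not permit polynomial complexity (Weisz, Szepesvári and György, 2022). We know of no earlier bound for economies without a planner that is polynomial in both dimension and horizon, and requires approximation of only one function determined by the equilibrium.

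Several ingredients are borrowed. Up to signs and a bilinear term, $\Delta$ is the function of Fitzpatrick (1988). Comparing two solutions through the inner product of their price and stock differences is classical in growth theory (Cass and Shell, 1976). It is also the uniqueness argument for monotone master equations; see Bertucci (2021). Choosing forecasts so that given bets cannot profit is the defensive forecasting of Vovk, Takemura and Shafer (2005); see also Foster and Hart (2021). Our lotteries solve expected variational inequalities in the sense of Zhang et al. (2025). What is new is that a single bet suffices to enforce rational expectations, and the complexity bounds that follow from this.

Section 2 sets out the model and Section 3 constructs the approximation operator. Section 4 explains how error is measured. The results are in Section 5 and their proofs in Section 6.

## 2. Formulation of the Problem

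Let $Y\subset X\subset\mathbb R^d$ be nonempty, compact and convex. Shocks follow a Markov kernel $Q$ on a measurable space $Z$, and $\varrho\in(0,1)$ is the discount factor. Each period the economy inherits a stock $x$ and carries over $y\in Y$. Write $u=(x,y)$. The one-period model is a map

$$A=(a,b)\colon X\times Y\times Z\to\mathbb R^d\times\mathbb R^d .$$

Here $a(u,z)$ is the price of inherited stock and $b(u,z)$ is the current marginal payoff from carrying stock over.

A *recursive equilibrium* is a measurable $\sigma^*\colon X\times Z\to Y$ with the following property. Set

$$p^*(x,z)=a(x,\sigma^*(x,z),z),\qquad q^*(x,z)=\int p^*(x,z')\,Q(z,dz').$$

Then for every $(x,z)$, the carryover $y=\sigma^*(x,z)$ satisfies the arbitrage condition

$$\langle b(x,y,z)+\varrho q^*(y,z),\ \tilde y-y\rangle\le0,\qquad\forall\,\tilde y\in Y. \tag{1}$$

A map $g$ on $X\times Z$ is *$\mu$-strongly decreasing* if $\langle g(y,z)-g(\tilde y,z),y-\tilde y\rangle\le-\mu|y-\tilde y|^2$ for all $y,\tilde y,z$. It is *decreasing* if this holds with $\mu=0$. Norms of vectors are Euclidean, and $\|\cdot\|_\infty$ is their supremum over the domain. Define

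$$\mathcal M(u,\tilde u,z)=\langle A(u,z)-A(\tilde u,z),\ \tilde u-u\rangle .$$

**Assumption 2.1.** The map $A$ is bounded, measurable and continuous in $u$, and $\mathcal M\ge0$.

**Assumption 2.2.** There is a recursive equilibrium for which $q^*(\cdot,z)$ is $L$-Lipschitz on $X$ for every $z$. For some $r>0$, the set $X$ contains every point within distance $r$ of $Y$.

Assumption 2.1 is satisfied by the gradient of a smooth concave return function, in which case (1) is a planner's Euler condition. It is also satisfied when a monotone externality is added to such a gradient, and by the signed gradient of a concave–convex zero-sum payoff.

We sometimes use the further condition that, for some $\mu_0>0$,

$$\mathcal M(u,\tilde u,z)\ge\mu_0|y-\tilde y|^2\quad\text{whenever }x=\tilde x. \tag{2}$$

The next theorem gives primitive conditions for the first part of Assumption 2.2.

**Theorem 2.1.** *Suppose that Assumption 2.1 and (2) hold, and that $\mathcal M(u,\tilde u,z)\ge|a(u,z)-a(\tilde u,z)|^2/L$ always. Then a recursive equilibrium exists with $q^*$ $L$-Lipschitz. If also $\mathcal M\ge\mu|x-\tilde x|^2$ always, then $q^*$ is $\mu$-strongly decreasing.*

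**Example 2.1. (Storage with many commodities)** Let $Y=[0,\bar y]^d$. Consumption is $c=\alpha x+w(z)-y$, where $\alpha\in(0,1]$ is a survival rate and $w$ is a bounded measurable harvest. Inverse demand $P\colon\mathbb R^d\to\mathbb R^d$ is $\ell$-Lipschitz and $\mu_0$-strongly decreasing. Put $a=\alpha P(c)$ and $b=-P(c)$. Then (1) is the usual storage arbitrage condition with capacity limits, and

$$\mathcal M=\langle P(c)-P(\tilde c),\ \tilde c-c\rangle\ge\mu_0|c-\tilde c|^2 .$$

Theorem 2.1 applies for any $X$, with $L=\alpha^2\ell^2/\mu_0$. A surplus function exists only if $P$ is a gradient, which we do not assume.

Fix a compact convex set $\mathcal P$ containing $a(Y\times Y\times Z)$. Let $D$, $R$ and $G$ be positive upper bounds on $\operatorname{diam}X$, $\operatorname{diam}\mathcal P$ and $|b(u,z)+\varrho q|$ over $q\in\mathcal P$, respectively. Set

$$\Lambda=\max\Big\{L,\frac R{2r}\Big\},\qquad\beta=\sqrt\varrho,\qquad H=\frac1{1-\beta}\le\frac2{1-\varrho}.$$

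A *decision rule* $\pi$ acts in two steps. At $(x,z)$ it draws a carryover $y\in Y$. It then draws a forecast $q\in\mathcal P$ from a distribution that depends only on $(y,z)$. These draws use randomness independent of the shocks.

Starting from a fixed $(x_0,z_0)\in Y\times Z$, a rule generates a path with $x_{t+1}=y_t$ and $(p_t,b_t)=A(x_t,y_t,z_t)$. Given the history through $q_t$, the conditional mean of $p_{t+1}$ is a function of $(y_t,z_t)$. We denote it by $\bar p_t=\bar p(y_t,z_t)\in\mathcal P$. Throughout, $\tau$ is an independent random date with $\mathbf P(\tau=t)=(1-\beta)\beta^t$ for $t\ge0$.

Assumptions 2.1 and 2.2 are in force from now on, except in the proof of Theorem 2.1.

## 3. The Approximation Operator

We use three standard facts.

**(F1)** A function that is measurable in a parameter and continuous on a compact subset of Euclidean space has a measurable maximum and a measurable maximizer (Aliprantis and Border, 2006, Theorem 18.19).

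**(F2)** Let $K$ be closed and convex, with projection $\Pi_K$. Let $v^1\in K$, $|f^i|\le F$ and $v^{i+1}=\Pi_K(v^i+\lambda f^i)$ with $\lambda=E/(F\sqrt m)$. Then $\sum_{i\le m}\langle f^i,v-v^i\rangle\le EF\sqrt m$ for every $v\in K$ with $|v-v^1|\le E$ (Zinkevich, 2003). This follows by summing $|v^{i+1}-v|^2\le|v^i-v|^2-2\lambda\langle f^i,v-v^i\rangle+\lambda^2F^2$.

**(F3)** Let $J\ge2$ experts receive gains in $[-F,F]$ for $N$ rounds. Weight each expert in proportion to the exponential of its past total gain multiplied by $F^{-1}\sqrt{2\ln J/N}$. Then the total weighted gain falls short of that of any expert by at most $F\sqrt{2N\ln J}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

For $y\in Y$ and $q\in\mathbb R^d$, let

$$\Delta(y,q,z)=\max_{h:\ y+h\in X}\ \langle q^*(y+h,z)-q,\ h\rangle . \tag{3}$$

This function is nonnegative, and it is convex and $D$-Lipschitz in $q$.

A *position rule* is a bounded measurable map $\xi\colon Y\times\mathcal P\times Z\to\mathbb R^d$. It gives a speculator's purchase at the quote $q$. Its *shortfall* is

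$$s_\xi(y,q,z)=\max_{q'\in\mathcal P}\big\{\Delta(y,q,z)-\Delta(y,q',z)-\langle\xi(y,q,z),\,q'-q\rangle\big\}\ge0, \tag{4}$$

and we write $\eta(\xi)=\sup s_\xi$.

A *candidate* is a bounded measurable $g\colon X\times Z\to\mathbb R^d$ that is continuous in its first argument. Let $\xi_g$ be a measurable maximizer in (3) when $q^*$ is replaced by $g$. The demand of the informed speculator is $\xi^*=\xi_{q^*}$.

**Lemma 3.1.** *Let $g$ be a candidate and $\varepsilon=\|g-q^*\|_\infty$.*

*(a) We have $\eta(\xi^*)=0$, and $\eta(\xi)\le\eta(\xi')+R\|\xi-\xi'\|_\infty$ for all position rules $\xi,\xi'$.*

*(b) We have $\eta(\xi_g)\le2D\varepsilon$.*

*(c) If $g$ or $q^*$ is $\mu$-strongly decreasing with $\mu>0$, then $s_{\xi_g}(y,q,z)\le\varepsilon\,(2|q-q^*(y,z)|+3\varepsilon)/\mu$.*

*(d) If $Z$ is a compact subset of Euclidean space and $q^*$ is jointly continuous, then there are polynomials $\xi$ with $\eta(\xi)$ arbitrarily small.*

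*Proof.* Fix $(y,q,z)$ and suppress $z$. If $y+h\in X$, then

$$\Delta(y,q')\ge\langle q^*(y+h)-q,h\rangle-\langle h,q'-q\rangle .$$

Taking $h=\xi_g$ gives $s_{\xi_g}\le\Delta(y,q)-\langle q^*(y+\xi_g)-q,\xi_g\rangle$. By optimality of $\xi_g$,

$$\Delta(y,q)\le\langle g(y+\xi^*)-q,\xi^*\rangle+\varepsilon|\xi^*|\le\langle q^*(y+\xi_g)-q,\xi_g\rangle+\varepsilon(|\xi_g|+|\xi^*|).$$

Hence $s_{\xi_g}\le\varepsilon(|\xi_g|+|\xi^*|)$. This proves (b) and the first claim in (a). The second claim is immediate from (4).

For (c), let $f\in\{g,q^*\}$ be strongly decreasing. Take $f'\in\{g,q^*\}$ and $h=\xi_{f'}$. Since the zero position is feasible,

$$0\le\langle f'(y+h)-q,h\rangle\le\big(|f(y)-q|+\|f-f'\|_\infty\big)|h|-\mu|h|^2 .$$

Adding the resulting bounds for the two choices of $f'$ gives

$$\mu(|\xi_g|+|\xi^*|)\le2|f(y)-q|+\varepsilon\le2|q^*(y)-q|+3\varepsilon .$$

For (d), let $\Delta_\lambda(y,q,z)=\min_{q'\in\mathbb R^d}\{\Delta(y,q',z)+|q-q'|^2/(2\lambda)\}$. This function is convex and differentiable in $q$, and lies between $\Delta-\lambda D^2/2$ and $\Delta$. Therefore $\xi=-\nabla_q\Delta_\lambda$ has $\eta(\xi)\le\lambda D^2/2$. The minimizer is unique and within $\lambda D$ of $q$, so $\xi$ is jointly continuous. Now apply (a) and the Weierstrass theorem. □

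The approximation operator $C$ turns a position rule $\xi$, with $|\xi|\le B$, into a decision rule. Fix $m\in\mathbb N$ and starting points $q^1\in\mathcal P$ and $y^1\in Y$.

Given $(y,z)$, move the quote in the direction of speculative demand:

$$q^{i+1}=\Pi_{\mathcal P}\Big(q^i+\frac R{B\sqrt m}\,\xi(y,q^i,z)\Big).$$

Let $\hat q(y,z)$ be the mean of $q^1,\dots,q^m$. Given $(x,z)$, move the carryover in the direction of its perceived return:

$$y^{i+1}=\Pi_Y\Big(y^i+\frac D{G\sqrt m}\big[b(x,y^i,z)+\varrho\hat q(y^i,z)\big]\Big).$$

The rule $C\xi$ draws $y$ uniformly from $y^1,\dots,y^m$. It then draws $q$ uniformly from the $m$ quotes belonging to $(y,z)$.

**Lemma 3.2.** *Let $\delta=\max\{DG,RB\}/\sqrt m$. At every state $(x,z)$, the draws of $C\xi$ satisfy*

$$\mathbf E\,\langle b(x,y,z)+\varrho q,\ \tilde y-y\rangle\le\delta,\qquad\forall\,\tilde y\in Y, \tag{5}$$

$$\mathbf E\,\big[\langle\xi(y,q,z),\ q'-q\rangle\ \big|\ y\big]\le\delta,\qquad\forall\,q'\in\mathcal P. \tag{6}$$

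*Proof.* Apply (F2) to each recursion, and use $\mathbf E[q\mid y]=\hat q(y,z)$. □

The function $\hat q$ need be neither continuous nor decreasing. The lottery over $y$ is what allows (5) to be met without solving a fixed point problem.

It remains to choose $\xi$. In each round $k=1,\dots,N$, a *learner* proposes a position rule $\xi_k$ and then receives a report $(y_{(k)},q_{(k)},z_{(k)},p_{(k)})\in Y\times\mathcal P\times Z\times\mathcal P$. It has *regret at most $\mathcal R_N\ge0$ against $\xi$* if, for every sequence of reports,

$$\sum_{k=1}^N\big\langle(\xi-\xi_k)(y_{(k)},q_{(k)},z_{(k)}),\ p_{(k)}-q_{(k)}\big\rangle\le\mathcal R_N . \tag{7}$$

**Example 3.1. (Linear bases)** Let $\varphi(y,q,z)\in\mathbb R^n$ be any measurable vector of basis functions with $|\varphi|\le1$. Consider rules $\Theta\varphi$, where the $d\times n$ matrix $\Theta$ has Frobenius norm $\|\Theta\|_F\le B$. Start from $\Theta_1=0$ and project onto this ball after each step:

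$$\Theta_{k+1}=\Pi\Big(\Theta_k+\frac B{R\sqrt N}\,(p_{(k)}-q_{(k)})\,\varphi(y_{(k)},q_{(k)},z_{(k)})^{\top}\Big).$$

By (F2), the regret against every such rule is at most $BR\sqrt N$.

**Example 3.2. (Arbitrary candidates)** Given candidates $g_1,\dots,g_J$ with $J\ge2$, let $\xi_k$ be the average of the $\xi_{g_j}$ under the weights in (F3). The gain of expert $j$ is its realized profit $\langle\xi_{g_j},p_{(k)}-q_{(k)}\rangle$. Here $B=D$, and the regret against each $\xi_{g_j}$ is at most $DR\sqrt{2N\ln J}$.

**Example 3.3. (Affine expectations)** Let $g(y,z)=C_0\psi(z)-C_1y$, where $\psi$ is a known bounded measurable vector of functions. The matrices are unknown, and $C_1$ need not be symmetric. Suppose that $S=(C_1+C_1^\top)/2\succeq\mu I$, that $\varepsilon=\|g-q^*\|_\infty$, and that $r\ge(R+\varepsilon)/(2\mu)$.

The speculator maximizes $\langle g(y,z)-q,h\rangle-h^\top Sh$. The unconstrained maximizer has norm at most $r$ and is therefore feasible, so

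$$\xi_g(y,q,z)=\tfrac12S^{-1}\big(C_0\psi(z)-C_1y-q\big).$$

Let $c$ be a positive bound on $|(\psi(z),y,q)|$. Then $\xi_g$ belongs to the class in Example 3.1 with $\varphi=(\psi(z),y,q)/c$, whenever $B\ge c\,\|(C_0,C_1,I)\|_F/(2\mu)$.

## 4. A Digression on Error Without a Planner

Stachurski (2006) ranks approximations by how well they respect the incentives of agents. That principle does not require a planner. Call $(\tilde y_t)$ a *plan* if $\tilde y_t\in Y$ is a measurable function of $z_0,\dots,z_t$. The *arbitrage loss* of a decision rule is

$$\mathcal E(\pi)=\sup_{(\tilde y_t)}\ \mathbf E\sum_{t\ge0}\varrho^t\langle b_t+\varrho p_{t+1},\ \tilde y_t-y_t\rangle .$$

This is the most that a price-taking agent could gain, at the simulated prices, by following a plan instead of the rule. It is zero in equilibrium.

For a plan, write $\tilde u_t=(\tilde y_{t-1},\tilde y_t)$ with $\tilde y_{-1}=x_0$. Let $(u_t^*)$ be the path generated by $\sigma^*$ from the same initial state and shocks.

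**Lemma 4.1.** *Let $\pi$ be a decision rule.*

*(a) If $A=\nabla_uF$ for a bounded return function $F$ that is concave in $u$, then the value-loss of $\pi$ is at most $\mathcal E(\pi)$.*

*(b) We have $\mathbf E\sum_t\varrho^t\mathcal M(u_t,u_t^*,z_t)\le\mathcal E(\pi)$.*

*(c) The averaged path $\bar u_t=\mathbf E[u_t\mid z_0,\dots,z_t]$ satisfies $\mathbf E\sum_t\varrho^t\langle A(\tilde u_t,z_t),\tilde u_t-\bar u_t\rangle\le\mathcal E(\pi)$ for every plan.*

*(d) If $\pi$ satisfies (5), then $\mathcal E(\pi)\le H(\delta+D\,\mathbf E|\bar p_\tau-q_\tau|)$.*

*Proof.* Regrouping terms shows that the sum defining $\mathcal E$ equals $\mathbf E\sum_t\varrho^t\langle A(u_t,z_t),\tilde u_t-u_t\rangle$. Concavity now gives (a), and monotonicity gives (c).

The same regrouping and (1) give $\mathbf E\sum_t\varrho^t\langle A(u_t^*,z_t),u_t-u_t^*\rangle\le0$. Adding this to the sum for the equilibrium plan gives (b).

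For (d), note that $\tilde y_t$ is fixed before the lottery at date $t$. By (5), the expectation of the date $t$ inner product is at most $\delta+\varrho D\,\mathbf E|\bar p_t-q_t|$. Sum over $t$, using $\varrho\le\beta$. □

In Example 2.1, part (b) bounds the discounted squared distance from equilibrium consumption by $\mathcal E/\mu_0$. Part (c) is the usual weak notion of an approximate solution to a monotone variational inequality. The residual $\bar p_t-q_t$ in part (d) can be estimated by simulation without knowing the equilibrium.

## 5. Results

The algorithm is given in Figure 1.

```
for k = 1, ..., N
    obtain the position rule ξ_k from the learner and set π_k = Cξ_k
    draw τ, and simulate π_k from (x_0, z_0) through date τ + 1
    report (y_τ, q_τ, z_τ, p_{τ+1}) to the learner
return π = π_k, with k drawn uniformly from {1, ..., N}
```

Figure 1. Simulated Speculation Algorithm

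On average it simulates at most $2HN$ periods. Each period requires one draw of the shock, $m$ evaluations of $A$, and $O(m^2)$ projections and evaluations of $\xi_k$.

Below, expectations cover both the run of the algorithm and a fresh path of the returned rule. We say that the algorithm has *accuracy $W$* if all of the following hold:

1. Forecasts are close to equilibrium expectations: $\mathbf E|q_\tau-q^*(y_\tau,z_\tau)|^2\le W^2$.
2. Forecasts are nearly self-fulfilling: $\mathbf E|q_\tau-\bar p_\tau|^2\le4W^2$.
3. Little arbitrage remains: $\mathbf E\,\mathcal E(\pi)\le H(\delta+2DW)$.
4. If (2) holds, decisions are close to equilibrium: $\mathbf E|y_\tau-\sigma^*(x_\tau,z_\tau)|^2\le W^2/(4\Lambda\mu_0)$.

Suppose that the learner's rules are bounded by $B$. Take $\delta$ from Lemma 3.2 and put $\gamma=\mathcal R_N/N+2\delta$.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold. If the learner has regret at most $\mathcal R_N$ against a position rule $\xi$, then the algorithm has accuracy*

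$$W=2\sqrt{\Lambda H\,(\eta(\xi)+\gamma)} .$$

Under strong monotonicity, the approximation error no longer appears under a square root.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold, and let $g$ be a candidate. Suppose that $g$ or $q^*$ is $\mu$-strongly decreasing, with $0<\mu\le\Lambda$. If the learner has regret at most $\mathcal R_N$ against $\xi_g$, then the algorithm has accuracy*

$$W=\frac{12\Lambda H}{\mu}\,\|g-q^*\|_\infty+2\sqrt{\Lambda H\gamma}.$$

For a tolerance $\zeta>0$, now set

$$m=\big\lceil(16\Lambda H\max\{DG,RB\}/\zeta^2)^2\big\rceil .$$

**Corollary 5.1. (Polynomial work)** *Use the learner of Example 3.1 with $N=\lceil(8\Lambda HBR/\zeta^2)^2\rceil$. The algorithm has accuracy*

$$W=2\sqrt{\Lambda H\inf_{\|\Theta\|_F\le B}\eta(\Theta\varphi)}+\zeta,\qquad\text{where}\quad\eta(\Theta\varphi)\le R\,\|\Theta\varphi-\xi^*\|_\infty .$$

*Counting draws, projections and evaluations of $A$ and $\varphi$ as single operations, its expected work is $O(HNm^2dn)$. In the setting of Example 3.3, with $\mu\le\Lambda$, it also has accuracy $12\Lambda H\varepsilon/\mu+\zeta$.*

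**Corollary 5.2. (Few evaluations)** *Use the learner of Example 3.2 with $N=\lceil128(\Lambda HDR/\zeta^2)^2\ln J\rceil$. Let $\varepsilon=\min_j\|g_j-q^*\|_\infty$. With at most $2HNm$ evaluations of $A$ in expectation, the algorithm has accuracy*

$$W=\sqrt{8\Lambda HD\varepsilon}+\zeta .$$

*If $q^*$ is $\mu$-strongly decreasing with $0<\mu\le\Lambda$, it also has accuracy $12\Lambda H\varepsilon/\mu+\zeta$.*

**Remark 5.1.** The dimension $d$ enters $N$ and $m$ only through the displayed constants. The shock space is arbitrary, so $z$ may encode an entire history. Under the hypotheses of Lemma 3.1(d), a large enough polynomial basis and coefficient bound give any desired accuracy. The basis may have to be large, and the powers of $H$ and $1/\zeta$ have not been optimized.

**Remark 5.2.** Suppose that the candidates $g_\theta$ are indexed by the unit ball of $\mathbb R^n$, with $\|g_\theta-g_{\theta'}\|_\infty\le K|\theta-\theta'|$. Then an $\varepsilon'$-net has $\ln J\le n\ln(1+2K/\varepsilon')$. The number of model evaluations is thus linear in $n$, whereas testing each member of the net takes a number exponential in $n$. Corollary 5.2 does not bound the cost of storing $J$ weights or computing the $\xi_{g_j}$.

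**Remark 5.3.** Den Haan and Marcet (1994) test a solution by checking that its forecast errors are orthogonal to chosen instruments. Lemma 6.3 below shows that, for a rule satisfying (5), the single instrument $\xi^*$ is enough. The algorithm works by passing a one-sided version of this test against every instrument in the learner's class.

## 6. Proofs

We first show that $\Delta$ controls the forecast error.

**Lemma 6.1.** *If $y\in Y$ and $q\in\mathcal P$, then $|q-q^*(y,z)|^2\le4\Lambda\,\Delta(y,q,z)$.*

*Proof.* Let $e=q^*(y,z)-q$. Since $q^*(y,z)\in\mathcal P$, we have $|e|\le R$. The position $h=e/(2\Lambda)$ therefore has $|h|\le r$ and is feasible. Hence

$$\Delta(y,q,z)\ge\langle e,h\rangle-L|h|^2\ge\frac{|e|^2}{4\Lambda}.\qquad\square$$

The next lemma is the contraction property. Along the path of a decision rule, write $\Delta_t=\Delta(y_t,q_t,z_t)$ and $\bar\Delta_t=\Delta(y_t,\bar p_t,z_t)$. Both are uniformly bounded.

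**Lemma 6.2.** *If a decision rule satisfies (5), then for every $t$,*

$$\mathbf E\bar\Delta_t\le\delta+\varrho\,\mathbf E\Delta_{t+1}. \tag{8}$$

*If (2) also holds, then*

$$\mu_0\,\mathbf E|y_t-\sigma^*(x_t,z_t)|^2\le\delta+\varrho\,\mathbf E\Delta_t . \tag{9}$$

*Proof.* Fix $(x,z')\in Y\times Z$ and $\tilde x\in X$. Let $(y,q)$ be drawn by the rule at $(x,z')$, and let $\tilde y=\sigma^*(\tilde x,z')$. Put $(a,b)=A(x,y,z')$ and $(\tilde a,\tilde b)=A(\tilde x,\tilde y,z')$, so that $\tilde a=p^*(\tilde x,z')$. By the definition of $\mathcal M=\mathcal M((x,y),(\tilde x,\tilde y),z')$,

$$\mathcal M+\langle\tilde a-a,\ \tilde x-x\rangle=\langle b-\tilde b,\ \tilde y-y\rangle .$$

Condition (1) at $(\tilde x,z')$, tested against $y$, gives

$$-\langle\tilde b,\tilde y-y\rangle\le\varrho\langle q^*(\tilde y,z'),\tilde y-y\rangle .$$

Since $\tilde y$ does not depend on the draw, (5) gives

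$$\mathbf E\langle b,\tilde y-y\rangle\le\delta-\varrho\,\mathbf E\langle q,\tilde y-y\rangle .$$

Combining these three displays and using (3), we obtain

$$\mathbf E\mathcal M+\langle p^*(\tilde x,z')-\mathbf Ea,\ \tilde x-x\rangle\le\delta+\varrho\,\mathbf E\Delta(y,q,z'). \tag{10}$$

Setting $\tilde x=x$ and using (2) proves (9).

For (8), drop the nonnegative term $\mathbf E\mathcal M$ and integrate (10) against $Q(z,dz')$. The left side becomes $\langle q^*(\tilde x,z)-\bar p(x,z),\tilde x-x\rangle$, while the right side does not involve $\tilde x$. Maximizing over $\tilde x\in X$ turns the left side into $\Delta(x,\bar p(x,z),z)$. Now put $(x,z)=(y_t,z_t)$ and take expectations. □

**Lemma 6.3.** *If a decision rule satisfies (5), then*

$$\mathbf E\bar\Delta_\tau\le\delta+\beta\,\mathbf E\Delta_\tau . \tag{11}$$

*Moreover, for every position rule $\xi$,*

$$\mathbf E\Delta_\tau\le H\Big(\mathbf E\langle\xi(y_\tau,q_\tau,z_\tau),\ p_{\tau+1}-q_\tau\rangle+\mathbf E\,s_\xi(y_\tau,q_\tau,z_\tau)+\delta\Big). \tag{12}$$

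*Proof.* Since $\varrho=\beta^2$ and $\Delta\ge0$,

$$\varrho\,\mathbf E\Delta_{\tau+1}=\beta(1-\beta)\sum_{t\ge1}\beta^t\,\mathbf E\Delta_t\le\beta\,\mathbf E\Delta_\tau .$$

Together with (8), this gives (11). Taking $q'=\bar p_t$ in (4) gives

$$\Delta_t\le\bar\Delta_t+\langle\xi(y_t,q_t,z_t),\ \bar p_t-q_t\rangle+s_\xi(y_t,q_t,z_t).$$

Under the expectation we may replace $\bar p_t$ in the inner product by $p_{t+1}$. Evaluate at $\tau$, substitute (11), and solve for $\mathbf E\Delta_\tau$. □

The following lemma supplies the nonexpansive half of the argument.

**Lemma 6.4.** *If the learner has regret at most $\mathcal R_N$ against $\xi$, then the returned rule satisfies*

$$\mathbf E\Delta_\tau\le H\big(\mathbf E\,s_\xi(y_\tau,q_\tau,z_\tau)+\gamma\big). \tag{13}$$

*Proof.* Condition on the rounds before $k$, so that $\xi_k$ and $\pi_k$ are fixed. The report in round $k$ has the law of $(y_\tau,q_\tau,z_\tau,p_{\tau+1})$ under $\pi_k$. Because $\bar p_t$ depends only on $(y_t,z_t)$, we may use it as $q'$ in (6). Hence

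$$\mathbf E\big\langle\xi_k(y_{(k)},q_{(k)},z_{(k)}),\ p_{(k)}-q_{(k)}\big\rangle\le\delta .$$

By (7), it follows that

$$\frac1N\sum_{k=1}^N\mathbf E\big\langle\xi(y_{(k)},q_{(k)},z_{(k)}),\ p_{(k)}-q_{(k)}\big\rangle\le\frac{\mathcal R_N}N+\delta .$$

Each $\pi_k$ satisfies (5). Apply (12) to it and average over $k$. □

**Lemma 6.5.** *Suppose that the returned rule satisfies $\mathbf E\Delta_\tau\le\Gamma$, where $\Gamma\ge H\delta$. Then the algorithm has accuracy $W=2\sqrt{\Lambda\Gamma}$.*

*Proof.* Property 1 follows from Lemma 6.1. Since $\delta+\beta\Gamma\le\Gamma$, inequality (11) gives $\mathbf E\bar\Delta_\tau\le\Gamma$. Lemma 6.1 then yields $\mathbf E|\bar p_\tau-q^*(y_\tau,z_\tau)|^2\le W^2$, and property 2 follows from the triangle inequality in $L_2$. Property 3 follows from property 2 and Lemma 4.1(d). Property 4 follows from (9), because $\delta+\varrho\Gamma\le\Gamma=W^2/(4\Lambda)$. □

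*Proof of Theorem 5.1.* By (13), Lemma 6.5 applies with $\Gamma=H(\eta(\xi)+\gamma)$. □

*Proof of Theorem 5.2.* Let $\varepsilon=\|g-q^*\|_\infty$, let $\kappa=\Lambda H/\mu\ge1$, and let $w=2\sqrt{\Lambda\,\mathbf E\Delta_\tau}$. Lemma 6.1 gives $\mathbf E|q_\tau-q^*(y_\tau,z_\tau)|\le w$. Substituting Lemma 3.1(c) into (13), we get

$$w^2\le8\kappa\varepsilon w+12\kappa\varepsilon^2+4\Lambda H\gamma .$$

If $w^2\le c_1w+c_2$ with $c_1,c_2\ge0$, then $w\le c_1+\sqrt{c_2}$. Since $\sqrt{12\kappa}\le4\kappa$, we conclude that $w\le12\kappa\varepsilon+2\sqrt{\Lambda H\gamma}=W$. Apply Lemma 6.5 with $\Gamma=W^2/(4\Lambda)$, which is at least $H\gamma\ge H\delta$. □

*Proof of Corollaries 5.1 and 5.2.* In both cases the choices of $m$ and $N$ give

$$\delta\le\frac{\zeta^2}{16\Lambda H},\qquad\frac{\mathcal R_N}N\le\frac{\zeta^2}{8\Lambda H}.$$

Therefore $2\sqrt{\Lambda H\gamma}\le\zeta$. The accuracy claims follow from the two theorems, Lemma 3.1(a) and (b), and Examples 3.1–3.3. The operation counts follow from $\mathbf E(\tau+2)=H+1\le2H$ and the definition of $C$. □

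*Proof of Theorem 2.1.* Let $\mathcal G$ be the set of decreasing candidates. For $g\in\mathcal G$, consider (1) with $g$ in place of $q^*$. A variational inequality with a continuous field on a compact convex set has a solution (Hartman and Stampacchia, 1966). By (2), the solution $\sigma_g(x,z)$ is unique. It is measurable by (F1), being the unique minimizer of $y\mapsto\max_{\tilde y\in Y}\langle b(x,y,z)+\varrho g(y,z),\tilde y-y\rangle$. Define

$$p_g(x,z)=a(x,\sigma_g(x,z),z),\qquad Tg(x,z)=\int p_g(x,z')\,Q(z,dz').$$

Take $f,g\in\mathcal G$, and put $y=\sigma_f(x,z)$ and $\tilde y=\sigma_g(\tilde x,z)$. Adding the two variational inequalities gives

$$\mathcal M(u,\tilde u,z)+\langle p_f(x,z)-p_g(\tilde x,z),\ x-\tilde x\rangle\le\varrho\,\langle f(y,z)-g(\tilde y,z),\ y-\tilde y\rangle . \tag{14}$$

When $f=g$ the right side is nonpositive. The lower bounds on $\mathcal M$ then show that $p_g$ is decreasing and $L$-Lipschitz, and $\mu$-strongly decreasing under the additional hypothesis. The function $Tg$ inherits these properties, so $T$ maps $\mathcal G$ into itself.

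Let $\omega(f,g)=\sup\langle f(y,z)-g(\tilde y,z),y-\tilde y\rangle$, where the supremum is over $y,\tilde y\in X$ and $z\in Z$. This is finite and nonnegative. Integrating (14) gives $\omega(Tf,Tg)\le\varrho\,\omega(f,g)$. Setting $x=\tilde x$ in (14) gives

$$\|p_f-p_g\|_\infty^2\le L\varrho\,\omega(f,g),\qquad\mu_0\|\sigma_f-\sigma_g\|_\infty^2\le\varrho\,\omega(f,g).$$

For $g_j=T^j0$, the uniform increments of $\sigma_{g_j}$, $p_{g_j}$ and $g_j$ are therefore $O(\varrho^{j/2})$. All three sequences converge uniformly. By continuity, their limits $\sigma^*$, $p^*$ and $q^*$ form a recursive equilibrium, and $q^*$ has the stated properties. □
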